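# Chaos in Planar Phase-Field Coarsening from Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase-field surrogates are built on the premise that the modes amplified during incubation determine the later domain pattern. We determine when this premise holds for the planar Ginzburg–Landau equation without electrostatics, started from Gaussian noise of amplitude $\varepsilon\to0$. Let $\tau=\log(1/\varepsilon)$ be the incubation time. We prove that the pattern at a time $T\ge2\tau$ is noise sensitive if and only if $T/\tau\to\infty$, with no upper limit on $T$. When $T/\tau\to\infty$ and $T$ is at most a power of $\tau$, deterministic errors also destroy the pattern. Every predictor that sees only the low Fourier modes has vanishing correlation with it, even for a cut-off that keeps almost all the variance at nucleation. Two materials with different wall widths, started from the same noise, develop asymptotically uncorrelated patterns. In the same time range, the cut-off needed for prediction has order $\sqrt{\log(T/\tau)/\tau}$.

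## 1 Introduction

A film quenched into its ordered phase starts almost uniform. Its noise grows linearly for a long time, saturates into domains, and then coarsens. The evolution is a deterministic gradient flow that preserves order, so the pattern looks like an easy thing to predict.

Ju et al. [2026] design a surrogate around this picture. They argue that the modes that win during incubation fix the final pattern, and they bound the correlation that a truncated linear response can reach. Their cap concerns the linear stage, and it fades as the losing modes decay. This leaves open the question behind it. How accurately must incubation be computed to get the *late* pattern right, and which modes are needed?

We answer this question for the planar equation without a depolarization field, in the limit of small noise. The winning modes determine the pattern for a bounded number of incubation times. Beyond that, an arbitrarily small relative error in the noise erases it.

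**Our contributions.**

- Noise sensitivity at every time $T\gg\tau$, however late (Theorem 1).
- For $\tau\ll T\le\tau^m$, with $m$ fixed, a truncation cap that tends to zero and holds for all nonlinear predictors of the low modes. In the same range we prove chaos under a change of material (Theorem 2).
- A converse for $T\le\tau^m$ (Theorem 3). It shows that the condition $T\gg\tau$ and the order of the cut-off are sharp.

**Related work.** Hairer et al. [2023] showed that small noise seeds a Bargmann–Fock field, whose nodal set then moves by curvature over times of order $\tau$. Garban and Vanneuville [2020] proved that crossing events of this field are sensitive to resampling all of its noise. We treat the solution of the diffuse-interface equation, at times far beyond the curvature-flow limit. We also treat perturbations that touch only the high modes or add no randomness at all. Section A gives further context and credits the tools we borrow.

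## 2 Problem Setup

In material units, the order parameter on $\mathbb R^2$ obeys

$$\partial_tu=\Delta u+f(u),\qquad f(u)=u-(1-r)u^3-ru^5,\qquad r\ge0. \tag{1}$$

The case $r=0$ is the Allen–Cahn equation, and $r>1$ gives a first-order well.

**Noise.** Let $W$ be white noise and $\kappa$ a smooth, even probability density supported in the unit disc. Put $\xi=\kappa*W$. The initial field is $\varepsilon\xi$, clipped to $[-1,1]$. We write

$$\tau=\log(1/\varepsilon),\qquad F=F(W)=u(T,0),\qquad \Lambda=\min(T/\tau,\ \tau).$$

The field is stationary, so the origin represents every point. The function $F$ is odd and increasing in $W$.

**Metrics.** We score a prediction $G$ by its correlation $\operatorname{corr}(F,G)$. Let $J_j$ be the projection on the $j$-th Wiener chaos, the part of degree $j$ in the noise. An error of relative size $\delta$ in the noise is modelled by
$$W^\delta=\sqrt{1-\delta^2}\,W+\delta W',$$
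where $W'$ is an independent copy of $W$.

## 3 Method

### 3.1 Only long domains matter

Incubation produces a smooth Gaussian field, which we call the seed. A small domain of the seed, enclosed by the opposite phase, collapses and leaves only a tiny trace. Later dynamics could amplify that trace. We therefore dominate it by the effect of a bias in the noise that is too small to detect. This gives an exact inequality between two solutions, and the inequality then holds forever (Sections B.1 to B.3).

### 3.2 Long domains are sparse

The sign of the seed is a critical percolation model. Its long domains can be found by reading a small fraction of the noise, which forces $F$ to have high degree. A martingale decomposition over blocks makes this bound uniform in $T$ (Section B.5).

### 3.3 The pattern uses high frequencies

Up to a small error, $F$ depends on the seed only near its zero set. The gradient of this approximation is a positive measure carried by a thin set, and such a measure must have substantial high-frequency content. Functions of the low modes have none, and materials with wider walls have very little. Together with the high degree of $F$, this mismatch gives orthogonality (Sections B.6 and B.7).

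## 4 Results

The constants $c,C>0$ depend only on $r$, $\kappa$ and the parameters fixed in each statement. Throughout, $\tau\ge C$.

**Random errors.**

**Theorem 1 (noise sensitivity at all late times).** For every $T\ge2\tau$, we have $\mathbb EF^2\ge1-C\tau^{-c}$ and

$$\sum_{j\le\Lambda^c}\|J_jF\|_2^2\le C\Lambda^{-c}.$$

Consequently, for every $\delta\in(0,1)$,

$$0\le\operatorname{corr}\big(F(W),F(W^\delta)\big)\le C\Lambda^{-c}+e^{-\delta^2\Lambda^c/2}.$$

**Deterministic errors.**

**Theorem 2 (truncation cap and chaos in the material).** Fix $m\ge2$, and let $2\tau\le T\le\tau^m$.

(a) If $G\in L^2$ is any nonconstant function of the Fourier modes of $W$ with $|k|\le\sqrt{c\log\Lambda/\tau}$, then $|\operatorname{corr}(F,G)|\le C\Lambda^{-c}$.

(b) Fix $D>1$ and $r'\ge0$. Let $u'$ solve Equation (1) with $D\Delta$ and $r'$ in place of $\Delta$ and $r$, from the same initial field. Then
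$$|\operatorname{corr}(u(T,0),u'(T',0))|\le C\Lambda^{-c}\qquad\text{for all }2\tau\le T'\le\tau^m.$$

The modes kept in (a) carry all but a negative power of $\Lambda$ of the variance of the linear solution at time $\tau$. In (b), $D$ may be any fixed number above 1, however close.

**The converse.**

**Theorem 3 (prediction up to a power-law horizon).** Fix $m\ge2$, and let $2\tau\le T\le\tau^m$ and $\delta\in(0,1)$. Let $W^\#$ be either $W^\delta$, or $W$ with the modes $|k|>\sqrt{\log(1/\delta)/\tau}$ removed. Then

$$\mathbb E|F(W)-F(W^\#)|\le C(T/\tau)^{21}\delta^{c}+C\tau^{-c}.$$

**What this means for surrogates.** Let $\varepsilon\to0$.

- By Theorems 1 and 3, the correlation of $F(W)$ and $F(W^\delta)$ tends to zero for every fixed $\delta$ exactly when $T/\tau\to\infty$.
- For small $\delta$, the pattern is lost between $\delta^{-c}$ and $\delta^{-C}$ incubation times.
- For $\tau\ll T\le\tau^m$, a cut-off $c\sqrt{\log(T/\tau)/\tau}$ makes every predictor fail, while a cut-off $C\sqrt{\log(T/\tau)/\tau}$ allows correlation tending to one.

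## 5 Conclusion

In the small-noise limit, planar coarsening amplifies errors in the noise until they control the pattern. Over polynomially many incubation times, the same is true of discarded Fourier modes and of a fixed error in the wall width. This supports computing the linear stage accurately, including modes that look negligible at nucleation. It also limits the horizon over which pointwise correlation is an attainable goal. Section C lists what the results do not cover.

## A Related work

**Coarsening from noise.** The approximation of Ohta et al. [1982] represents the pattern as the sign of heat-smoothed noise. That field is noise stable at all times, so Theorem 1 separates it from the true solution. Graham et al. [1994] observed power-law growth of errors in simulations. Arenzon et al. [2007] described coarsening as the collapse of critical percolation hulls, which is the picture behind Section B.3.

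Our Proposition 1 is a simple version of the linear-stage analysis of Hairer et al. [2023]. Gabriel et al. [2023] and Piernot and Ying [2026] study other scalings of the initial noise, which have Gaussian limits. To our knowledge, noise sensitivity of the coarsened solution has not been proved before.

**Noise sensitivity.** The notion is due to Benjamini et al. [1999]. Proposition 6 is the inequality of Schramm and Steif [2010], which Garban and Vanneuville [2020] applied to Gaussian fields. Kernel truncation and Cameron–Martin shifts are used as in Muirhead and Vanneuville [2020]. Ahlberg et al. [2016] compare the influences of two sources of randomness in Voronoi percolation. Our proof of Theorem 2 makes a comparison of this kind between frequency bands, through an uncertainty principle.

**Barriers.** The gradient bound in Section B.2 is the parabolic form of Modica's inequality [Ilmanen, 1993]. The barrier in Proposition 3(ii) adapts that of Fife and McLeod [1977].

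## B Derivations and proofs

Sections B.1 to B.3 establish comparison results for the equation. Sections B.4, B.5 and B.7 prove Theorems 3, 1 and 2, in that order.

**Notation.** $B_R(y)$ is an open disc, and $B_R=B_R(0)$. The heat kernel $q_s$ has Fourier transform $e^{-s|k|^2}$. Set

$$\lambda=\tau^{1/20},\quad t_0=\tau-\lambda,\quad t_1=t_0+\lambda^2,\quad \ell=\sqrt{t_0},\quad \theta=\lambda^{-2},\quad \eta=e^{-\lambda},\quad a=\eta/\ell .$$

Unless stated otherwise, $2\tau\le T\le\tau^m$ and $\rho=4\sqrt{T/\tau}$. The symbol $\mathfrak z$ denotes a deterministic quantity bounded by $Ce^{-c\lambda^2}$. It may change from line to line, and it absorbs powers of $\tau$. The function $\chi$ clips to $[-\theta,\theta]$.

We use $x$ for physical position and $y=x/\ell$ for rescaled position. From now on, $W$ is identified with the white noise $\ell W(\ell\,\cdot)$ in $y$, and $k$ is dual to $y$. A *cell* is a unit lattice square in $y$. Put

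$$Z=q_1*W,\qquad \Phi=\kappa_\ell*Z,\qquad \kappa_\ell=\ell^2\kappa(\ell\,\cdot).$$

Up to scaling, $Z$ is the Bargmann–Fock field. The linear solution at time $t_0$ is $a\Phi(x/\ell)$.

**Standard facts.** We use the following four facts, together with hypercontractivity and Mehler's formula [Janson, 1997].

(S1) The difference of two solutions with values in $[-1,1]$ solves a heat equation whose potential is bounded by a constant $K$. If $u\ge u'$ at time $s$, then $(u-u')(s+t)\ge e^{-Kt}q_t*(u-u')(s)$. If $u\le u'$ on $B_R(x)$ at time $s$, then
$$u(s+t,x)\le u'(s+t,x)+2e^{Kt-R^2/4t}.$$

(S2) Suppose a smooth centred Gaussian field and its derivatives up to order two have standard deviation at most $\sigma$. For $R\ge1$, its modulus exceeds $s\sigma$ somewhere on $B_R$ with probability at most $CR^2e^{-cs^2}$.

(S3) By the Cameron–Martin theorem, $|\mathbb EG(W+h)-\mathbb EG(W)|\le\|G\|_\infty\|h\|_2$. In particular, suppose $h\ge0$, $|X|\le1$, and
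$$F(W-h)-\mathfrak z\le X\le F(W+h)+\mathfrak z$$
outside an event of probability $\pi$. Then $\mathbb E|X-F|\le2\|h\|_2+\mathfrak z+2\pi$.

(S4) There is $\alpha\in(0,1]$ such that, for $1\le R'\le R$ and $s\ge0$,

$$\mathbb P\big(\{Z<s\}\text{ contains a path from }B_{R'}\text{ to }\partial B_R\big)\le C(R'/R)^\alpha+CsR .$$

For $s=0$ this is the one-arm bound of Beffara and Gayet [2017]; see also Muirhead and Vanneuville [2020, Theorem 1.11]. The general case follows from (S3) with $h=Cs\mathbf 1_{B_{R+1}}$.

### B.1 Incubation and nucleation

**Definitions.** Let

$$p(u)=\Big(2\int_u^1f\Big)^{1/2}=(1-u^2)\sqrt{(3+r+2ru^2)/6}.$$

The wall profile $g$ solves $g'=p(g)$ with $g(0)=0$. It is odd, it satisfies $g''+f(g)=0$, and $ce^{-Cd}\le1-g(d)\le2e^{-d}$ for $d\ge0$.

For bounded $\psi$, let $U[\psi]$ be the solution of Equation (1) for $t\ge t_0$ with
$$U[\psi](t_0,x)=g\big(a\psi(x/\ell)/g'(0)\big).$$
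Call $\psi$ *admissible* if its modulus and Lipschitz constant are at most $2\lambda^2$.

A number $X$ *has seed* $\psi$ if $|\psi|+|\nabla\psi|\le\lambda^{3/2}$ on $B_{2T}$ and

$$U[\psi_-](T,0)-e^{-T}\le X\le U[\psi_+](T,0)+e^{-T}$$

for all admissible $\psi_\pm$ with $\psi_-\le\psi-\eta$ and $\psi_+\ge\psi+\eta$ on $B_T$. By (S1), $U[\psi](T,0)$ has seed $\psi$ whenever $\psi$ obeys the stated bound.

The noise is *regular* if $|\xi(x)|\le\tau$ for $|x|\le2T\ell$, if $|\xi(x)|\le|x|$ for larger $|x|$, and if $|Z|+|\nabla Z|\le\lambda$ on $B_{4T}$. In that case $|\Phi-Z|\le\lambda/\ell\ll\theta$ on $B_{3T}$. By (S2), regularity fails with probability at most $e^{-\lambda}$. The same holds for $W^\#$, and for $W+h$ when $|h|\le C$.

**Proposition 1 (incubation).** If the noise is regular, then $u(T,0)$ has seed $\Phi$. This remains true if the initial field is changed arbitrarily, within $[-1,1]$, on $|x|>2T\ell$.

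*Proof.* Let $\bar u$ be the solution with initial field $\varepsilon\xi\mathbf 1_{|x|\le2T\ell}$. Comparison with spatially constant solutions gives $|\bar u(t)|\le2\varepsilon\tau e^t$ for $t\le t_0$. Duhamel's formula then gives

$$|\bar u(t_0)-e^{t_0}q_{t_0}*\bar u(0)|\le C(\tau e^{-\lambda})^3 .$$

For $|x|\le T\ell$, replacing $\bar u$ by $u$ and $\bar u(0)$ by $\varepsilon\xi$ costs at most $e^{-\tau}$, by (S1) and the growth bound on $\xi$. Hence $|u(t_0,x)-a\Phi(x/\ell)|\le a\eta/2$ there.

For admissible $\psi$, we also have $|U[\psi](t_0,x)-a\psi(x/\ell)|\le C(a\lambda^2)^3\le a\eta/2$. So $U[\psi_-]\le u\le U[\psi_+]$ on $|x|<T\ell$ at time $t_0$. Now apply (S1). $\square$

**Proposition 2 (nucleation).** Let $\psi,\psi'$ be admissible, and let $y=x/\ell$.

(i) If $\pm\psi(y)\ge\theta/2$, then $\pm U[\psi](t_1,x)\ge1-e^{-\lambda^2}$.

(ii) If $\psi=\psi'$ on $B_{\lambda^{-5}}(y)$, then $|U[\psi]-U[\psi']|(t_1,x)\le e^{-\lambda^2}$.

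(iii) $|U[\psi]-U[\chi\psi]|(t_1,\cdot)\le e^{-\lambda^2}$ everywhere.

*Proof.* The disc $B_{\lambda^{-5}}(y)$ has physical radius about $\lambda^5$, and $t_1-t_0=\lambda^2$. So (S1) gives (ii), with the smaller error $e^{-\lambda^7}$.

On this disc, $\psi$ differs from $\psi(y)$ by less than $\theta/4$. In the positive case of (i), therefore, $U[\psi](t_0)\ge e^{-2\lambda}$ on the disc. Since $f(v)\ge v-v^3$ on $[0,1]$, the solution of $\dot v=f(v)$ from $e^{-2\lambda}$ exceeds $1-e^{4\lambda-2\lambda^2}$ after time $\lambda^2$. With (S1), this proves (i).

Part (iii) follows from (i) where $|\psi(y)|\ge\theta/2$, and from (ii) elsewhere. $\square$

**The variance.** The proof of (i) applies to $u$ itself when the noise is regular (for $T=2\tau$) and $|\Phi(0)|\ge\theta$. Hence $\mathbb E(1-|u(t_1,0)|)\le C\theta$. The functions $1\pm u(t_1)$ are nonnegative with bounded second derivatives, so $|\nabla u|^2\le C(1-|u|)$ at time $t_1$.

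By stationarity, $\mathbb E[|\nabla u|^2+p(u)^2]$ has time derivative $-2\mathbb E(\partial_tu)^2$. It is therefore at most $C\theta$ for all $t\ge t_1$. Since $p(u)^2\ge(1-u^2)^2/2$,

$$\mathbb E\,u(t,0)^2\ge1-C\sqrt\theta\qquad\text{for all }t\ge t_1. \tag{2}$$

### B.2 Margins between solutions

**The idea in words.** Measured in the wall coordinate $d=g^{-1}(u)$, a uniform gap between two solutions never shrinks. A small gap can therefore absorb much smaller additive errors.

The wall coordinate obeys

$$\partial_td=\Delta d+b(d)(1-|\nabla d|^2),\qquad b=-g''/g'=-p'(g). \tag{3}$$

With $\beta=2r/(3+r)<2$, the function $-p'(u)$ is a positive multiple of $u(2-\beta+3\beta u^2)/\sqrt{1+\beta u^2}$. Hence $b$ is bounded, odd and increasing.

The quantity $P=|\nabla d|^2$ satisfies
$$\partial_tP\le\Delta P-2b\nabla d\cdot\nabla P+2b'P(1-P).$$
By the maximum principle, the bound $|\nabla d|\le1$ is preserved. We call solutions with this bound *Modica solutions*. For admissible $\psi$, the solution $U[\psi]=g(d[\psi])$ is one.

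**Proposition 3 (margins and discs).** Let $g(d)$ be a Modica solution on $[s,T]$, and let $\gamma>0$.

(i) Any solution that lies below $g(d-\gamma)$ at time $s$ stays below it.

(ii) Let $z(t)$ be smooth with $0<z\le c$ and $C\int_s^Tz\le\gamma/2$. Suppose $|w|\le2$,
$$\partial_tw-\Delta w-f(w)\le z+\dot z,\qquad w(s)\le g(d(s)-\gamma)+z(s).$$
Then $w\le g(d-\gamma/2)+z$ on $[s,T]$.

Now let $V$ be any solution with values in $[-1,1]$.

(iii) If $V(t_1)\ge1-\mathfrak z$ outside a disc of radius $R\ge\tau^{1/3}$, then $V(t)\ge1-\mathfrak z$ everywhere for $t_1+3R^2\le t\le T$.

(iv) If $V(t_1)\ge1-\mathfrak z$ on $B_{3\sqrt T}(x)$, then $V(T,x)\ge1-\mathfrak z$.

*Proof.* Let $\sigma(t)\ge0$ and $G=g(d-\sigma)$. By Equation (3),

$$\partial_tG-\Delta G-f(G)=p(G)\big[-\dot\sigma+(b(d)-b(d-\sigma))(1-|\nabla d|^2)\big]\ge-\dot\sigma\,p(G).$$

Taking $\sigma=\gamma$ proves (i).

For (ii), take $\sigma=\gamma-C\int_s^tz$. The residual of $G+z$ is at least $\dot z+z\,(Cp(G)-f'(\tilde G))$ for some $\tilde G\in[G,G+z]$. Near $\pm1$ we have $f'\le-1$, and elsewhere $p$ is bounded below. So the residual is at least $\dot z+z$ for large $C$, and comparison gives (ii).

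For (iii) and (iv), centre the disc at the origin. Let $g(\hat d)$ be the Modica solution with

$$\hat d(t_1)=|x|-R_0,\quad R_0=R+2\lambda^2\quad\text{in (iii)},\qquad \hat d(t_1)=R_0-|x|,\quad R_0=3\sqrt T-2\lambda^2\quad\text{in (iv)}.$$

In both cases $V(t_1)\ge g(\hat d+\lambda^2)-\mathfrak z$. Part (ii), applied to $-V$ with constant $z$, gives $V\ge g(\hat d+\lambda^2/2)-\mathfrak z$. It remains to show that $\hat d\ge0$ at the required points. We use the barriers

$$d_1=2\sqrt{R_1|x|}-2R_1,\qquad R_1^2=R_0^2-\tfrac12(t-t_1),$$

$$d_2=\frac{R_2^2-|x|^2}{2R_2},\qquad R_2^2=R_0^2-8(t-t_1).$$

Each starts below the corresponding $\hat d$. Each has the same sign as $1-|\nabla d_i|^2$, so the last term in Equation (3) is nonnegative. With $v=\sqrt{|x|/R_1}$,

$$\partial_td_1=\frac{2-v}{4R_1}\le\frac1{2R_1v^3}=\Delta d_1,\qquad \partial_td_2\le-\frac2{R_2}=\Delta d_2 .$$

No smooth function touches $d_1$ from above at its cusp, so both barriers are subsolutions. The first gives $\hat d\ge0$ everywhere at time $t_1+2R_0^2$, and hence afterwards. The second gives $\hat d(T,0)\ge0$, because $R_0^2\ge8T$. $\square$

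### B.3 Only long domains matter

In this subsection $\gamma=a\eta/g'(0)\ge e^{-3\lambda}$, so $T\mathfrak z\ll\gamma$.

**Proposition 4 (superposition).** Let $\psi$ be admissible. Partition $\{\psi<\theta\}$ into open sets $O_0,\dots,O_n$, with $n\le\tau^C$. Let $\psi_i$ equal $\chi\psi$ on $O_i$ and $\theta$ elsewhere. Let $\psi^\flat$ be admissible with $\chi\psi^\flat\le\psi_0$. Then there are solutions $V_0,\dots,V_n$ on $[t_1,T]$ such that:

(a) $V_0\ge U[\psi^\flat]$, and $V_i(t_1,x)\ge1-\mathfrak z$ whenever $x/\ell\notin O_i$;

(b) at each $(t,x)$, all but at most one of the $V_i$ are at least $1-\mathfrak z$;

(c) $1-\sum_i(1-V_i)\le g(d[\psi+\eta]-\gamma/2)+\mathfrak z$.

*Proof.* Each $\psi_i$ is admissible, since $\psi=\theta$ on $\partial O_i$. Let $A=\frac12g^{-1}(1-e^{-\lambda^2})\ge c\lambda^2$. Define $V_i(t_1)$ as the maximum of $U[\psi_i](t_1)$ and $g(-A)$. For $i=0$, include $U[\psi^\flat](t_1)$ in the maximum.

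The resulting solutions $V_i=g(d_i)$ are Modica solutions. Proposition 2 and comparison give (a), and also $V_i(t_1)\le U[\psi_i](t_1)+\mathfrak z$.

Let $i\ne j$. At time $t_1$ and at every point, one of $d_i,d_j$ is at least $2A$ and the other is at least $-A$. So $-d_j\le d_i-A$. Since $-V_j$ is a solution, Proposition 3(i) preserves this inequality. This proves (b).

Let $w=1-\sum_i(1-V_i)$. By (b),
$$\partial_tw-\Delta w-f(w)=\sum_if(V_i)-f(w)\le\mathfrak z.$$

We claim that $w(t_1)\le U[\psi](t_1)+\mathfrak z$. Where $\psi(y)\ge\theta/2$, this follows from Proposition 2(i). Elsewhere $B_{\lambda^{-5}}(y)$ lies in a single $O_i$. The claim then follows from $w\le V_i$ and Proposition 2(ii) and (iii).

By Proposition 3(i), $U[\psi]\le g(d[\psi+\eta]-\gamma)$. So Proposition 3(ii), with constant $z$, gives (c). $\square$

Call a connected set *long* if its diameter exceeds $\rho/100$.

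**Proposition 5 (shielding).** Let $X$ and $X'$ have seeds $\psi$ and $\psi'$. Consider the inequality

$$\chi(\psi+\eta)\le\chi(\psi'-2\eta). \tag{4}$$

(i) If (4) holds on every long component of $\{\psi'<2\theta\}\cap B_{2T}$ that meets $B_\rho$, then $X\le X'+\mathfrak z$.

(ii) Let $T=\lambda\tau$, and suppose (4) holds on every long component of that set. Suppose also that, for some $|y_0|\le\tau^{0.3}$ and $\rho<R\le\tau^{0.3}$, neither of the sets $\{\pm\psi'<2\theta\}$ contains a path from $B_\rho(y_0)$ to $\partial B_R(y_0)$. Then $X\le X'$.

Since $f$ is odd, the statements with all signs reversed also hold.

*Proof.* Extend a function $\phi$ on $B_{2T}$ by
$$\operatorname{ext}\phi=\min\big(\lambda^2,\max(\phi,\lambda^2(|y|-T-1))\big),$$
with value $\lambda^2$ outside $B_{2T}$. Put $\psi^\flat=\operatorname{ext}(\psi+\eta)$ and $\psi^\sharp=\operatorname{ext}(\psi'-2\eta)$. Both are admissible. With $d=d[\psi^\sharp+\eta]$, the definition of a seed gives

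$$X\le U[\psi^\flat](T,0)+e^{-T},\qquad X'\ge g(d(T,0))-e^{-T}.$$

Moreover $\{\psi^\sharp<\theta\}\subset\{\psi'<2\theta\}\cap B_{2T}$, and $\chi\psi^\flat\le\chi\psi^\sharp$ wherever (4) holds.

(i) Apply Proposition 4 to $\psi^\sharp$. Let $O_0$ consist of the long components that meet $B_\rho$, and $O_1$ of the components that miss $B_\rho$. Sort the others into boundedly many groups, each contained in a disc of radius $\rho/50$.

Since $\rho\ell\ge3\sqrt T$, Proposition 3(iv) gives $V_1(T,0)\ge1-\mathfrak z$. Since $3(\rho\ell/50)^2\le T/50$, Proposition 3(iii) gives $V_i(T)\ge1-\mathfrak z$ for $i\ge2$. By (a) and (c), $U[\psi^\flat](T,0)\le g(d(T,0))+\mathfrak z$.

(ii) Now let $O_0$ consist of all long components. Sort the others into at most $\tau^C$ groups, each in a disc of radius $\rho/50$. The same argument gives $U[\psi^\flat]\le g(d-\gamma/2)+\mathfrak z$ everywhere at time $T/2$. Proposition 3(ii), with $z=\mathfrak ze^{-(t-T/2)}$, then yields

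$$X'-X\ge g(d(T,0))-g(d(T,0)-\gamma/4)-3e^{-T/2}\ge c\gamma e^{-C|d(T,0)|}-3e^{-T/2}.$$

It suffices to show that $|d(T,0)|\le3\tau^{0.8}$.

Apply Proposition 4 to $\psi^\sharp$ again. This time $O_0$ consists of the components that meet $B_\rho(y_0)$, the set $O_1$ consists of the rest, and the auxiliary function is $\psi_0$. By hypothesis $O_0\subset B_R(y_0)$. Choose $y_1$ with $|y_1-y_0|=R+\rho$. Proposition 3(iv) gives
$$V_1(T,\ell y_0)\ge1-\mathfrak z,\qquad V_0(T,\ell y_1)\ge1-\mathfrak z.$$

By (b), the closed sets $\{V_i(T)\ge1-\mathfrak z\}$, $i=0,1$, cover the segment from $\ell y_0$ to $\ell y_1$. Both meet it, so they have a common point on it. At that point (c) gives $d(T)>0$.

The same argument for $-\psi^\sharp-2\eta$ gives a point where $d(T)<0$. Both points lie within $3\tau^{0.8}$ of the origin, and $|\nabla d|\le1$. $\square$

### B.4 Proof of Theorem 3

Let $\Phi^\#$ be the field $\Phi$ built from $W^\#$. In both cases, $\Phi^\#-\Phi$ and its derivatives up to order two have standard deviation at most $C\delta^{1/2}$. For the truncated noise, this holds because the removed modes have $|k|^2\ge0.9\log(1/\delta)$ in rescaled units. By (S2), $|\Phi^\#-\Phi|\le\delta^{1/4}$ on $B_R$, except with probability $CR\delta^{1/4}$.

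Let $h=C(\delta^{1/4}+\eta)\mathbf 1_{B_{R+2}}$, with $C$ chosen so that adding $h$ raises $\Phi$ by at least $\delta^{1/4}+3\eta$ on $B_R$. Suppose in addition that the noises are regular, and that the components of $\{\pm Z<3\theta\}\cap B_{2T}$ that meet $B_\rho$ stay in $B_R$. Then Propositions 1 and 5(i) give

$$F(W-h)-\mathfrak z\le F(W^\#)\le F(W+h)+\mathfrak z .$$

If $T>\lambda\tau$, take $R=2T\le2(T/\tau)^{21}$. The condition on components is then automatic, and (S3) gives the theorem.

If $T\le\lambda\tau$, take $R=\rho\min(\delta^{-1/8},\tau^{1/40})$. By (S3) and (S4), the error is at most
$$CR(\delta^{1/4}+\eta+\theta)+C(\rho/R)^\alpha.$$
This suffices, since $R\theta\le4/\lambda$. $\square$

### B.5 Proof of Theorem 1

The noises in different cells are independent. A function of them has an orthogonal Hoeffding decomposition $G=\sum_SG_S$ over finite sets of cells. This decomposition commutes with the $J_j$. A function of Wiener degree at most $\nu$ involves only sets with $|S|\le\nu$.

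**Proposition 6 (Schramm–Steif inequality).** Let $H$ be a random subset of a fixed finite set of cells. Suppose that each event $\{H=H_0\}$ is determined by the noise outside $H_0$. Let $\tilde W$ be $W$ resampled on $H$. Let $G$ have mean zero and degree at most $\nu$, and depend only on cells that each lie outside $H$ with probability at most $\pi$. Then $\tilde W$ is a white noise, and for all $\phi\in L^2$,

$$|\mathbb E\,\phi(\tilde W)G(W)|\le\nu\sqrt\pi\,\|\phi\|_2\|G\|_2 .$$

*Proof.* Let $\mathcal R$ be generated by $H$ and the noise outside $H$. Given $\mathcal R$, the noise in $H$ is still white. So $W$ and $\tilde W$ are conditionally independent and identically distributed. It suffices to bound $\|\mathbb E[G|\mathcal R]\|_2$.

Let $G^j=\sum_{|S|=j}G_S$. Given $\mathcal R$, each $G_S$ with $S\subset H$ and $|S|=j$ is still a Hoeffding component of $G^j$. Hence
$$\operatorname{Var}(G^j|\mathcal R)\ge\sum_{S\subset H,\,|S|=j}\|G_S\|_2^2.$$
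Taking expectations gives $\|\mathbb E[G^j|\mathcal R]\|_2^2\le j\pi\|G^j\|_2^2$. Sum over $j\le\nu$ and use Cauchy–Schwarz. $\square$

**Scales.** Now let $T\ge2\tau$ be arbitrary. Put

$$\Lambda_0=\min(T/\tau,\lambda),\qquad n=\lfloor\Lambda_0^{1/3}\rfloor,\qquad\omega=n^{1/4},\qquad\nu=\omega^{\alpha/4}.$$

Since $\Lambda_0\ge\Lambda^{1/20}$, we may assume that $\Lambda_0$ is large. We apply Propositions 1 and 5 at the time $T_0=\Lambda_0\tau\le T$, with $m=2$ and $\rho=4\sqrt{\Lambda_0}$.

Tile the plane by *squares* of side $n$, grouped into *blocks* of side $n\lfloor\tau^4\rfloor$. A square is *active* if its distance from the boundary of its block is at least $\tau^3$. A cell is *deep* if it lies in an active square, at distance at least $\omega^2$ from the boundary of that square.

Under a uniformly random integer shift of the tiling, a given cell fails to be deep with probability at most $C/\omega^2$. So any set of at most $\nu$ cells is entirely deep with probability at least $1/2$. It therefore suffices to prove, for every shift,

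$$|\mathbb EFG|\le C\Lambda_0^{-c}\|G\|_2 \tag{5}$$

for all mean-zero $G$ of degree at most $\nu$ that depend on finitely many deep cells.

**The exploration.** Multiply the kernel $\kappa_\ell*q_1$ by a smooth cut-off that equals 1 on $B_{\omega/2}$ and 0 outside $B_\omega$. Call the resulting field $\Phi^\omega$. By (S2), $|\Phi-\Phi^\omega|\le e^{-\omega}$ on $B_R$, except with probability $CR^2\exp(-e^\omega)$. Let $\Omega=\{\Phi^\omega<3\theta\}$. By (S4), for $1\le R'\le R\le\Lambda_0$,

$$\mathbb P(\Omega\text{ contains a path from }B_{R'}\text{ to }\partial B_R)\le C(R'/R)^\alpha+C/\Lambda_0 . \tag{6}$$

For an active square $\Sigma$, let $K_\Sigma$ consist of $\partial\Sigma$ and all points joined to it by a path in $\Sigma\cap\Omega$. A cell of $\Sigma$ is *hidden* if its distance from $K_\Sigma$ exceeds $\omega+1$. Let $H$ be the set of hidden cells in a given finite family of blocks.

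Changing the noise on $H$ leaves $\Phi^\omega$ unchanged within distance 1 of every $K_\Sigma$. It therefore leaves every $K_\Sigma$, and $H$ itself, unchanged. So Proposition 6 applies. If a deep cell is not hidden, then $\Omega$ crosses an annulus of radii $\omega+3$ and $\omega^2$ around its centre. By Equation (6), $\pi\le C\omega^{-\alpha}$, so $\nu\sqrt\pi\le C\omega^{-\alpha/4}$.

Write $\tilde\Phi$, $\tilde\Phi^\omega$ and $\tilde\Omega$ for the objects built from $\tilde W$. A long set has diameter above $2n$, so it fits in no square. Each point of a long component of $\Omega$ or $\tilde\Omega$ thus lies in some $K_\Sigma$ or outside the active squares. Hence

$$\tilde\Phi^\omega=\Phi^\omega\quad\text{on all long components of }\Omega\text{ and of }\tilde\Omega. \tag{7}$$

**Case 1: $T\le\lambda\tau$.** Here $T=T_0$. Resample in all blocks on which $G$ depends. Let $h=10e^{-\omega}\mathbf 1_{B_{2\Lambda_0}}$. The field $\Phi^+$ built from $W+h$ satisfies $\Phi^+\ge\Phi+9e^{-\omega}$ on $B_{\Lambda_0}$.

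Except with probability $C\Lambda_0^{-c}$, three things hold. The noises $\tilde W$ and $W+h$ are regular. Both $|\Phi-\Phi^\omega|$ and $|\tilde\Phi-\tilde\Phi^\omega|$ are at most $e^{-\omega}$ on $B_{\Lambda_0}$. Finally, $\Omega$ has no path from $B_\rho$ to $\partial B_{\Lambda_0}$.

Each long component of $\{\Phi^+<2\theta\}$ that meets $B_\rho$ then lies in $B_{\Lambda_0}$ and in a long component of $\Omega$. By Equation (7), $\tilde\Phi\le\Phi+2e^{-\omega}\le\Phi^+-3\eta$ on it. Proposition 5(i) gives $F(\tilde W)\le F(W+h)+\mathfrak z$. Since $F(\tilde W)$ and $F(W)$ have the same law, (S3) yields

$$\|F(\tilde W)-F(W)\|_2^2\le4\,\mathbb E\big(F(\tilde W)-F(W)\big)_+\le C\Lambda_0^{-c}.$$

With Proposition 6, this proves (5).

**Case 2: $T>\lambda\tau$.** Here $\Lambda_0=\lambda$, so $\omega$ grows like a power of $\tau$. Resample in a single block $\mathcal B$. Let $\mathcal B^-$ be the union of its active squares, and put $h=10e^{-\omega}\mathbf 1_{\mathcal B}$. Then $\|h\|_2\le e^{-\omega/2}$.

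*Claim.* There is an event $E$, determined by $W$ and $\tilde W$ inside $\mathcal B$, with $\mathbb P(E^c)\le e^{-\omega}$ and the following property. On $E$, whatever the noise outside $\mathcal B$,

$$u^{W-h}(t,x)\le u^{\tilde W}(t,x)\le u^{W+h}(t,x)\qquad\text{for all }x\text{ and all }t\ge T_0. \tag{8}$$

To define $E$, set the noise to zero outside $\mathcal B$ and require three things.

1. The noises $W$, $\tilde W$ and $W\pm h$ are regular around every point of $\mathcal B$.
2. Both $|\Phi-\Phi^\omega|$ and $|\tilde\Phi-\tilde\Phi^\omega|$ are at most $e^{-\omega}$ on $\mathcal B$.
3. Every point within $\tau^2$ of $\mathcal B^-$ is within $\tau^{0.3}$ of the centre of an annulus, of radii $\rho$ and $K_0\rho$, that neither set $\{\pm\Phi^\omega<3\theta\}$ crosses. The same holds for $\tilde\Phi^\omega$.

Choose the constant $K_0$ so that, by Equation (6), a given annulus qualifies with probability at least $1/2$. Near each point there are $\tau^{0.2}$ annuli more than $2\omega$ apart, and these are independent. This, (S2) and a union bound give $\mathbb P(E^c)\le e^{-\omega}$.

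By comparison, it is enough to prove (8) at $t=T_0$. Let $L$ be the distance from $x$ to $\ell\mathcal B^-$.

Suppose $L\le\tau^2\ell$. By Proposition 1 centred at $x$, the three values in (8) have the seeds built from the noise inside $\mathcal B$ alone. On $B_{2T_0}(x/\ell)$, the shift $h$ moves $\Phi$ by between $9e^{-\omega}$ and $10e^{-\omega}$, and $e^{-\omega}\ll\theta$. So Equation (7) and conditions 2 and 3 give the hypotheses of Proposition 5(ii) for both inequalities.

Suppose $L>\tau^2\ell$. The initial fields of $W$ and $\tilde W$ differ only within distance 1 of $\ell\mathcal B^-$. By (S1),

$$|u^{\tilde W}-u^W|(T_0,x)\le2\exp\Big(KT_0-\frac{(L-1)^2}{4T_0}\Big).$$

Take the unit disc centred at distance $\tau^2\ell/2$ from $\ell\mathcal B^-$, on the shortest segment to $x$. It lies well inside $\ell\mathcal B$, where no clipping occurs. On it, the shifts $\pm h$ move the initial field by at least $e^{-2\tau}$. By (S1),

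$$\pm(u^{W\pm h}-u^W)(T_0,x)\ge\frac1{4T_0}\exp\Big(-KT_0-2\tau-\frac{(L-\tau^2\ell/2+1)^2}{4T_0}\Big).$$

The two squares in the exponents differ by at least $c\tau^4\ell^2\gg T_0^2$. So the second bound exceeds the first, and the claim is proved.

*Summing over blocks.* Enumerate the blocks, and let $F=\sum_i\phi_i$ and $G=\sum_iG_i$ be the corresponding martingale decompositions. Fix $i$, freeze the earlier blocks, and drop the index. Then $\phi$ and $G$ are functions of the noise in one block. The function $G$ has mean zero and degree at most $\nu$, and it depends only on deep cells.

Average (8) over the later blocks. This shows that on $E$, both $\phi(W)$ and $\phi(\tilde W)$ lie between $\phi(W-h)$ and $\phi(W+h)$. By Proposition 6,

$$|\mathbb E\phi G|\le\nu\sqrt\pi\,\|\phi\|_2\|G\|_2+\mathbb E\big[(\phi(W+h)-\phi(W-h))|G|\big]+2\|\phi\|_2\|G\|_4\,\mathbb P(E^c)^{1/4}. \tag{9}$$

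Hypercontractivity gives $\|G\|_4\le3^{\nu/2}\|G\|_2$. The Cameron–Martin formula gives

$$\mathbb E\,\phi(W\pm h)|G(W)|=\mathbb E\,\phi(W)\,|G(W\mp h)|\,e^{\pm W(h)-\|h\|_2^2/2}.$$

The exponential is within $C\|h\|_2$ of 1 in $L^4$. On polynomials of degree at most $\nu$, the derivative in direction $h$ has $L^2$ operator norm at most $\sqrt\nu\,\|h\|_2$. Taylor's formula and hypercontractivity therefore give
$$\|G(W\mp h)-G(W)\|_4\le C^\nu\|h\|_2\|G\|_2.$$

So the last two terms of (9) total at most $C^\nu e^{-\omega/4}\|\phi\|_2\|G\|_2$. Since $\nu\le\omega^{1/4}$, we obtain $|\mathbb E\phi G|\le C\omega^{-\alpha/4}\|\phi\|_2\|G\|_2$. Average over the frozen blocks and sum over $i$ by Cauchy–Schwarz. This proves (5), with a bound that does not depend on $T$.

The variance bound in Theorem 1 is Equation (2). The last assertion follows from
$$\mathbb EF(W)F(W^\delta)=\sum_j(1-\delta^2)^{j/2}\|J_jF\|_2^2.\qquad\square$$

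### B.6 An uncertainty principle on the zero set

**The idea in words.** Suppose a measure $\mu$ lives where a band-limited function $P$ vanishes. If $\mu$ had a wide spectral gap, its low-frequency part would also be annihilated by $P$. That is impossible when $P$ is rarely small.

For a finite positive measure $\mu$, let $e(\mu)=\sum_\square\mu(\square)^2$, summed over cells. We use the identity
$$\int e^{-s|k|^2}|\hat\mu|^2=(2\pi)^2\iint q_s(y-y')\,d\mu\,d\mu.$$
With $s=M^{-2}$, it gives

$$\int_{|k|\le M}|\hat\mu_0|^2\le CM^2e(\mu)\qquad\text{for }M\ge1\text{ and every signed measure with }|\mu_0|\le\mu. \tag{10}$$

For fixed $s$ and large $M$, the identity also gives

$$\int_{|k|\le M}e^{-s|k|^2}|\hat\mu|^2\asymp\int e^{-s|k|^2}|\hat\mu|^2\asymp e(\mu). \tag{11}$$

Here the tail is bounded by summing (10) over dyadic shells.

**Proposition 7 (no spectral gap).** Let $M\ge C$ and $0<\sigma\le1$. Let $P$ be a real Schwartz function with $|P|\le1$ and spectrum in $|k|\le M$. Let $\mu\ge0$ be finite and compactly supported, with $|P|\le\sigma/M^2$ on its support. Suppose that $\{|P|\le\sigma\}$ has area at most $M^{-3}$ in each cell within distance 3 of the support. Then

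$$\int_{M<|k|\le3M}|\hat\mu|^2\ge c\,\sigma^2e(\mu).$$

*Proof.* Write $\mathsf e=e(\mu)$. Let $\mu_1,\mu_2\in L^2$ be the parts of $\mu$ with $|k|\le M$ and with $M<|k|\le3M$. Let $\Pi$ be the projection on $|k|\le2M$. Comparing spectra gives $\Pi(P\mu)=P\mu_1+\Pi(P\mu_2)$. By (10),

$$\|P\mu_1\|_2\le C\frac\sigma M\sqrt{\mathsf e}+\|\mu_2\|_2. \tag{12}$$

Fix a smooth $\vartheta$ with $\mathbf 1_{B_2}\le\vartheta\le\mathbf 1_{B_3}$, and put $v=\vartheta*\mu$. Then $\int v\,d\mu\ge\mathsf e$ and $\sum_\square\sup_\square v^2\le C\mathsf e$. By (10) and the decay of $\hat\vartheta$,
$$\Big|\int v\,d\mu-\int v\mu_1\Big|\le C\mathsf e/M.$$

The set $\{|P|\le\sigma\}$ contributes at most $CM\sqrt{\mathsf e}\,\sqrt{M^{-3}\mathsf e}=C\mathsf e/\sqrt M$ to $\int v\mu_1$. Therefore

$$\frac{\mathsf e}2\le\int_{|P|>\sigma}v|\mu_1|\le C\sigma^{-1}\sqrt{\mathsf e}\,\|P\mu_1\|_2 .$$

With (12), this gives $\|\mu_2\|_2\ge c\sigma\sqrt{\mathsf e}$. $\square$

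**Proposition 8 (small values are rare).** For every integer $j\ge1$, every $A\in(0,1)$ and every $s>0$,

$$\mathbb P\big(\text{the area of }\{|Z|\le s\}\text{ in a given cell exceeds }A\big)\le C_jA^{-C_j}s^j .$$

*Proof.* Let $y_1,\dots,y_j$ be points of the cell at mutual distance at least $\varrho=\sqrt{A/8j}$. The function

$$\frac{q_2(y-y_i)}{q_2(0)}\prod_{l\ne i}\frac{\langle y-y_l,\,y_i-y_l\rangle}{|y_i-y_l|^2}$$

equals 1 at $y_i$ and 0 at the other points. Taking Fourier transforms shows that it has the form $q_1*h_i$ with $\|h_i\|_2\le C_j\varrho^{-j}$. By duality, the covariance matrix of $(Z(y_i))$ has least eigenvalue at least $c_j\varrho^{2j}$. So all $|Z(y_i)|$ are at most $s$ with probability at most $C_j\varrho^{-j^2}s^j$.

In any set of area above $A$, the $\varrho$-separated $j$-tuples have measure at least $(A/2)^j$. Markov's inequality finishes the proof. $\square$

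### B.7 Proof of Theorem 2

We may assume that $\Lambda$ is large. Let $\mathsf D$ denote the Malliavin derivative.

**Proposition 9 (a proxy with gradient near the zero set).** There are $R\in[\Lambda,\Lambda^C]$ and an odd function $F^*$ of $W$ with $|F^*|\le1$ and $\|F-F^*\|_2\le C\Lambda^{-c}$, such that $\mathsf DF^*=q_1*\mu(W)$. Here $\mu(W)$ is a positive measure of mass at most $R^2$. It is supported within distance $1/\ell$ of
$$\{y:|y|\le R+1,\ |\Phi(y)|\le3\theta+R^{-2}\}.$$

*Proof.* Take $R=T/\tau$ if $T\le\lambda\tau$, and $R=2T$ otherwise. Let $\zeta$ be a smooth cut-off with $\mathbf 1_{B_R}\le\zeta\le\mathbf 1_{B_{R+1}}$. Let $\tilde\chi$ be smooth and odd, with $0\le\tilde\chi'\le1$, equal to the identity on $[-2\theta,2\theta]$ and constant beyond $\pm3\theta$. Put
$$F^1(\Phi)=U[\zeta\tilde\chi(\Phi)](T,0),\qquad h=4\eta\mathbf 1_{B_{3T}}.$$

On $B_R$ we have $\chi(\tilde\chi(\Phi)\pm\eta)=\chi(\Phi\pm\eta)$. As in Section B.4, Proposition 5(i) and (S4) give
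$$F(W-h)-\mathfrak z\le F^1\le F(W+h)+\mathfrak z,$$
except with probability $C\Lambda^{-c}$. So $\mathbb E|F-F^1|\le C\Lambda^{-c}$.

Let $F^*$ be the average of $F^1(\Phi+s)$ over $|s|\le R^{-2}$. By monotonicity and (S3), $\mathbb E|F^*-F^1|\le C/R$.

The linearized equation preserves positivity. So the derivative of $F^*$ in $\Phi$ is a positive measure, carried by the stated set. Its mass is the derivative along constants,
$$\tfrac12R^2\big[F^1(\Phi+R^{-2})-F^1(\Phi-R^{-2})\big]\le R^2.$$
Convolving this measure with $\kappa_\ell$ gives $\mu(W)$. $\square$

**Number operators.** Let $Y(k)\ge0$ be bounded and even. Let $N_Y$ be the operator that multiplies the Fourier kernel of the $j$-th chaos by $Y(k_1)+\dots+Y(k_j)$. These operators commute, and $N=N_1$ is the degree. We use the standard identities

$$\langle G,N_YG\rangle=\mathbb E\|Y^{1/2}\mathsf DG\|_2^2,\qquad e^{-tN_Y}G(W)=\mathbb E'G(W_t),$$

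where $W_t=e^{-tY}W+\sqrt{1-e^{-2tY}}\,W'$ and $\mathbb E'$ averages over $W'$.

Let $c_1$ be the exponent of Theorem 1. Put $\delta_0=1$ in part (a), and $\delta_0=\min(D-1,1)$ in part (b). Define

$$M^2=\frac{c_1}{80}\log\Lambda,\qquad Q(k)=e^{2|k|^2}\mathbf 1_{M<|k|\le3M},\qquad\Gamma=e^{\delta_0M^2},\qquad Y=1+\Gamma Q,\qquad t_*=\Lambda^{-c_1/2}.$$

Then $t_*Y\le2\Lambda^{-c_1/4}$. On mean-zero functions, let
$$\mathcal A=\frac{N}{N+\Gamma N_Q},\qquad 0\le\mathcal A\le1.$$
By Cauchy–Schwarz, every mean-zero $G$ satisfies

$$|\langle F^*,G\rangle|\le\langle F^*,\mathcal AF^*\rangle^{1/2}\|G\|_2+\langle G,(1-\mathcal A)G\rangle^{1/2}. \tag{13}$$

**The first term is small.** Fix $t\le t_*$, and let $F_t=e^{-tN_Y}F^*$. The Fourier transform of $\mathsf DF_t$ is $e^{-tY-|k|^2}\hat\mu_t$, where $\mu_t=\mathbb E'\mu(W_t)\ge0$. By (11) and the choice of $Q$,

$$\langle F_t,NF_t\rangle\le C\,\mathbb E\,e(\mu_t),\qquad\langle F_t,N_QF_t\rangle\ge c\,\mathbb E\int_{M<|k|\le3M}|\hat\mu_t|^2. \tag{14}$$

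Let $Z_<$ be the part of $Z=Z(W)$ with $|k|\le M/2$. Fix a real Schwartz function $\varpi$ with spectrum in the unit disc and $\varpi\ge1$ on $B_2$. Put
$$P(y)=\frac{\varpi(y/R)\,Z_<(y)}{C\log\Lambda}.$$
This is almost surely a Schwartz function with spectrum in $|k|\le M$.

The fields $Z-Z_<$ and $Z(W_t)-Z$, and their derivatives up to order two, have standard deviation at most $C\Lambda^{-c}$. The quantities $\theta$, $1/\ell$ and $R^{-2}$ are also at most $C\Lambda^{-c}$. By (S2) and Proposition 9, there is $c_2>0$ such that the following hold, except with probability $O(\Lambda^{-j})$ for every $j$:

- $|P|\le1$ everywhere, and $|Z-Z_<|\le\Lambda^{-c_2}$ on $B_{2R}$;
- $|P|\le\Lambda^{-c_2}$ on the support of $\mu(W_t)$.

Let $\sigma=\max(\Lambda^{-c_2/2},\Gamma^{-1/4})$, which is a negative power of $\Lambda$. Then $\Lambda^{-c_2}\le\sigma/M^2$. On $B_{2R}$, the inequality $|P|\le\sigma$ now implies $|Z|\le C\sigma\log\Lambda$. By Proposition 8 and a union bound, we may add a third property with the same type of error:

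- $\{|P|\le\sigma\}$ has area at most $M^{-3}$ in every cell inside $B_{2R}$.

Let $\mathcal G$ be the event that all three hold. Split $\mu_t=\mu^g+\mu^b$, with $\mu^g=\mathbb E'[\mu(W_t)\mathbf 1_{\mathcal G}]$. The function $P$ depends only on $W$. So for each $W$, either $\mu^g=0$ or Proposition 7 applies to $\mu^g$. Writing $\|\mu^b\|$ for the total mass, we get

$$e(\mu_t)\le C\sigma^{-2}\Big(\int_{M<|k|\le3M}|\hat\mu_t|^2+M^2\|\mu^b\|^2\Big),\qquad\mathbb E\|\mu^b\|^2\le R^4\,\mathbb P(\mathcal G^c).$$

With (14) and $\sigma^{-2}\le\Gamma^{1/2}$, this gives

$$\langle F_t,NF_t\rangle\le C\Gamma^{1/2}\langle F_t,N_QF_t\rangle+C\qquad(t\le t_*).$$

Integrate in $t$, and use $2\int_0^\infty\Gamma\langle F_t,N_QF_t\rangle\,dt\le\|F^*\|_2^2\le1$. We obtain

$$\langle F^*,\mathcal AF^*\rangle=2\int_0^{t_*}\langle F_t,NF_t\rangle\,dt+\langle F_{t_*},\mathcal AF_{t_*}\rangle\le C\Gamma^{-1/2}+Ct_*+\|e^{-t_*N}F^*\|_2^2 .$$

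By Theorem 1 and Proposition 9, the right side is at most $C\Lambda^{-c}$.

**Part (a).** We may assume that $G$ has mean zero. Physical wavenumbers below $M/\sqrt\tau$ have $|k|\le M$ in rescaled units, and $Q$ vanishes there. So $N_QG=0$, and the second term of (13) is zero. Proposition 9 and Equation (2) turn (13) into the stated bound.

**Part (b).** The proofs of Proposition 1 and Equation (2) apply to $u'$, with $\Phi'=\kappa_\ell*q_D*W$ in place of $\Phi$. Let $U'$ be the corresponding solution map. Let $\zeta$ be a smooth cut-off with $\mathbf 1_{B_{2T'}}\le\zeta\le\mathbf 1_{B_{2T'+1}}$, and put $G=U'[\zeta\Phi'](T',0)$.

For regular noises, $G$ lies within $e^{-T'}$ of the interval between the values of $u'(T',0)$ at $W\pm4\eta\mathbf 1_{B_{3T'}}$. By (S3), $\|G-u'(T',0)\|_2\le Ce^{-c\lambda}$.

The function $G$ is odd, and it is smooth and increasing in $\Phi'$, with bounded derivative. Let $G_t=e^{-tN_Y}G$. For every $t\ge0$, the Fourier transform of $\mathsf DG_t$ is then $e^{-tY-D|k|^2}\hat\mu'_t$, with $\mu'_t$ a positive measure. We have $Y\ge1$, with equality on $|k|\le M$. So (10) and (11) give

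$$\langle G_t,N_QG_t\rangle\le Ce^{-2t}M^2\Gamma^{-2}\,\mathbb E\,e(\mu_t')\le CM^2\Gamma^{-2}\langle G_t,NG_t\rangle .$$

Integrating over all $t$,

$$\langle G,(1-\mathcal A)G\rangle=2\int_0^\infty\Gamma\langle G_t,N_QG_t\rangle\,dt\le CM^2/\Gamma\le C\Lambda^{-c}.$$

Both terms of (13) are therefore at most $C\Lambda^{-c}$. Proposition 9 and the two variance bounds complete the proof. $\square$

## C Limitations

The results concern the plane, Gaussian noise, and the local equation (1). They do not cover the depolarization field in the ferroelectric model of Ju et al. [2026], which selects a finite wavenumber and breaks the comparison principle.

The limit $\varepsilon\to0$ is essential to our proofs. At a fixed small $\varepsilon$, Theorem 1 holds for all late times, but its bound stops improving at $C\tau^{-c}$. We do not prove that the correlation tends to zero as $T\to\infty$ with $\varepsilon$ fixed. Theorems 2 and 3 also require $T\le\tau^m$.

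Theorem 2(a) restricts the information a predictor receives. It does not cover a Fourier neural operator whose pointwise path sees the unfiltered noise. Finally, our exponents are not optimal and our constants are not explicit, so the theorems give no numerical cap at the sizes of current benchmarks.
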